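# The Critical Output Dimension of t-SNE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Mossel showed that the optimal planar t-SNE embedding of random points on the sphere $\mathbb S^{d-1}$ collapses to nearly a single point. We ask how many output dimensions it takes to stop the collapse. The answer is $s_*=\sigma^2d$ at bandwidth $\sigma$, and $s_*=\sqrt{d/(2\log(n/p))}$ for $n$ points at large perplexity $p$. For growing output dimension $s$ below $s_*$, the optimal embedding is asymptotically a dilated orthogonal projection with typical squared distance $s/(s_*-s)$. It collapses when $s\ll s_*$, even if the data embed almost isometrically in $\mathbb R^s$, and its scale diverges once $s$ reaches $s_*$.

## 1. Introduction

A dimension reduction method can fail because the target space is too small for the data, or because the method makes poor use of the space it has. For t-SNE [11], which is nearly always run with two or three output dimensions, these causes are hard to tell apart. The method assigns a distribution $P$ to pairs of input points using a Gaussian kernel, and a distribution $Q$ to pairs of output points using a Cauchy kernel. It then moves the output points to minimize $D(P\Vert Q)$. Section 2 gives the definitions.

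Li and Mossel [9] found two failures in fixed output dimension. An orthogonal frame with half of its vectors doubled cannot be embedded with small loss, and the best embedding of random points on a high-dimensional sphere lies in a tiny ball. We let the output dimension $s$ grow, and determine when these failures disappear.

### 1.1. Our Results

The first failure never disappears.

**Proposition 1.1.** *Let $X=\{e_1,\dots,e_n,2e_{n+1},\dots,2e_{2n}\}$, with all bandwidths equal to a constant $\sigma$. There is $c>0$ such that, for all large $n$, every embedding in every dimension has $D(P\Vert Q)\ge c$.*

For the sphere, we need a quantitative form of the fact that $\mathbb R^s$ has no large equidistant sets.

**Proposition 1.2.** *Let $y,y'$ be independent samples from a finitely supported distribution on $\mathbb R^s$. Put $K=(1+\|y-y'\|^2)^{-1}$ and $z=\mathbb EK$. Then*
$$\frac{\operatorname{Var}K}{z^2}\ge\frac{(1-z)^2}{s+2},\qquad \log z-\mathbb E\log K\ge\frac{(1-z)^2}{2(s+2)}.$$

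Now let $x_1,\dots,x_n$ be independent and uniform on $\mathbb S^{d-1}$. Throughout, $d\to\infty$, $d=n^{o(1)}$ and $1\le s\le d$. This includes the regime $n=e^{\Theta(d^{2\delta})}$ of [9]. We consider two ways of choosing the bandwidths.

- **(B)** All bandwidths equal a constant $\sigma$. Put $s_*=\sigma^2d$.
- **(P)** They are calibrated to perplexity $p$, where $\log(n/p)$ is bounded away from $0$ and is $o(\min\{\log n,d^{1/3}\})$. Put $s_*=\sqrt{d/(2\log(n/p))}$.

We measure the size of an embedding $Y=\{y_1,\dots,y_n\}\subset\mathbb R^s$ by its *spread*
$$\beta(Y)=\binom n2^{-1}\sum_{i<j}\frac{\|y_i-y_j\|^2}{1+\|y_i-y_j\|^2}\in[0,1).$$
The spread tends to $0$ exactly when most distances tend to $0$, and to $1$ exactly when most distances diverge.

**Theorem 1.3.** *Assume (B), or assume (P) with $n/p=d^{o(1)}$. With high probability, every stationary point $Y$ of the t-SNE objective satisfies*
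$$\beta(Y)\le(1+o(1))\frac{s+2}{s_*}.$$

Our main result shows that optimal embeddings attain this bound, and identifies them. Let $U$ be the uniform distribution on pairs, which is $Q$ when all output points coincide. Write
$$L(Y)=D(P\Vert Q)-D(P\Vert U),\qquad L_*=\inf_Y L(Y).$$
Fix any positive sequence $\varepsilon_n\to0$, and call $Y$ a *near-minimizer* if $L(Y)\le(1-\varepsilon_n)L_*$.

**Theorem 1.4.** *Assume (B) or (P), let $s\to\infty$, and put $b=\min\{1,s/s_*\}$. With high probability the following hold, uniformly over all near-minimizers $Y$, where $\beta=\beta(Y)$.*

1. *$L_*=-(1+o(1))\left(\dfrac b{s_*}-\dfrac{b^2}{2s}\right)$.*
2. *$\beta=(1+o(1))b$, and all but an $o(1)$ fraction of the pairs satisfy*
$$\|y_i-y_j\|^2=(1+o(1))\frac\beta{1-\beta}.$$
3. *If $s=O(s_*)$, there are $y_0\in\mathbb R^s$ and an $s\times d$ matrix $\Theta$ with orthonormal rows such that, for all but an $o(1)$ fraction of the indices,*
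$$y_i=y_0+\sqrt{\frac{\beta}{2(1-\beta)}}\left(\sqrt{\frac ds}\,\Theta x_i+o(1)\right).$$

Thus $s_*$ is a sharp threshold. If $s/s_*\to\theta<1$, the typical squared distance is $(1+o(1))s/(s_*-s)$, which vanishes when $\theta=0$. If $s\ge(1-o(1))s_*$, it diverges. Part 3 says that up to the critical order, the nonlinearity of t-SNE leaves no trace on the position of a typical point.

### 1.2. Related Work

Linderman and Steinerberger [10] and Arora, Hu, and Kothari [1] proved that early exaggeration recovers well-separated clusters. Auffinger and Fletcher [3] studied the large-sample limit at perplexity proportional to $n$, and Murray and Pickarski [13] and Calder, Huang, Murray, and Pickarski [5] studied it at smaller perplexity. Bergam, Snoeck, and Verma [4] and Haridas and Murray [7] examined the set of stationary points. None of these works determines how the optimal embedding changes as the output dimension grows. Van der Maaten [12] proposed, on heuristic grounds, lightening the tail of the output kernel as that dimension increases.

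Several of our ingredients have earlier sources. Zhang and Steinerberger [19] identified the variance of the squared distance as the leading term in a planar mean-field model of a homogeneous cluster. The dilation identity that begins Section 6 appears in Weinkove's study of the gradient flow [17]. We also use Schoenberg's representation of kernels as squared Hilbert distances [14], the Welch bound [18], and the entropy proof of the level-one inequality (see [15]). The concavity statement behind Proposition 1.2 resembles Costa's concavity of entropy power [6].

### 1.3. Relation between our Results and [9]

It is tempting to attribute the collapse in [9] to a lack of room. However, for $n=e^{\Theta(d^{2\delta})}$ with $\delta<1/2$, the Johnson–Lindenstrauss lemma [8] preserves every distance up to a factor $1+o(1)$ in dimension $s=\lceil d^{2\delta}\log d\rceil$. Under (B) this dimension is $o(s_*)$, so t-SNE still collapses there.

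Li and Mossel also raise the possibility that local minimizers behave better than global ones. On the sphere, Theorem 1.3 shows that no stationary point avoids the collapse. For $s=2$ under (B), Markov's inequality then puts a $1-r$ fraction of the points in a ball of radius $r$ whenever $r=\omega(d^{-1/3})$. The corresponding statement in [9] needs $r=\omega(d^{-1/6+\delta/3})$ and global optimality.

Unlike [9], we do not bound the full diameter of the embedding. Our results also do not cover bounded perplexity.

### 1.4. Paper Outline

Section 2 fixes notation, and Section 3 proves the two propositions. Section 4 describes the affinities on the sphere and bounds how strongly an embedding can correlate with them. Section 5 proves Theorem 1.4, and Section 6 proves Theorem 1.3.

## 2. t-SNE

For $j\ne i$, let $P_{j|i}$ be proportional to $\exp(-\|x_i-x_j\|^2/2\sigma_i^2)$, normalized to sum to one over $j$. Calibration to perplexity $p$ chooses $\sigma_i$ so that $P_{\cdot|i}$ has entropy $\log p$. On unordered pairs, $P_{ij}=(P_{i|j}+P_{j|i})/n$. For an embedding $Y$, put
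$$\Delta_{ij}=\|y_i-y_j\|^2,\qquad K_{ij}=(1+\Delta_{ij})^{-1},\qquad W_{ij}=\log(1+\Delta_{ij}).$$
The distribution $Q$ on unordered pairs is proportional to $K$.

We write $\mathbb E$ for the average over independent uniform indices $I,J\in[n]$, and $\mathbb E'$ for the average over $I\ne J$. Indices are usually omitted, so $y=y_I$ and $y'=y_J$. Convergence *in probability* refers to $(I,J)$, while *with high probability* refers to the data. The letter $C$ denotes constants that may change from line to line.

Put $Z=\mathbb E'K=1-\beta$ and $q=K/Z$. Put $a_{ij}=\binom n2P_{ij}-1$ for $i\neq j$, and $a_{ii}=0$. Then $\mathbb E'q=1$ and $\mathbb Ea=0$. With $f(q)=q-1-\log q\ge0$ and $H=D(U\Vert Q)=\mathbb E'f(q)$, we have
$$L=\mathbb E'[(1+a)W]+\log Z=H-\mathbb E'[a\log q].\tag{2.1}$$

We will use the representations
$$K=\int_0^\infty e^{-t}e^{-t\Delta}dt,\quad K^2=\int_0^\infty te^{-t}e^{-t\Delta}dt,\quad W=\int_0^\infty e^{-t}(1-e^{-t\Delta})\frac{dt}t,\tag{2.2}$$
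and write $\varphi(t)=\mathbb Ee^{-t\Delta}$. For fixed $t>0$ and $u\in\mathbb R^s$, define
$$h_u(y)=(4t/\pi)^{s/4}e^{-2t\|y-u\|^2},\qquad \gamma(u)=(4t/\pi)^{s/2}e^{-4t\|u\|^2}.$$
Then $\gamma$ is a probability density, and
$$h_u(y)h_u(y')=e^{-t\Delta}\,\gamma\!\left(u-\tfrac{y+y'}2\right).\tag{2.3}$$
Hence $e^{-t\Delta}$ is an inner product of unit vectors in $L^2(du)$. By (2.2), each of $1-e^{-t\Delta}$, $1-K$ and $W$ is therefore of *negative type*: it equals $\|\Phi_i-\Phi_j\|^2$ for some vectors $\Phi_i$ in a Hilbert space.

If $y,y'$ are independent, identically distributed and centered, then
$$\mathbb E\Delta=2\mathbb E\|y\|^2,\qquad \operatorname{Var}\Delta=2\operatorname{Var}\|y\|^2+4\mathbb E\langle y,y'\rangle^2.\tag{2.4}$$

Finally, to handle embeddings of very large scale, for $0<\delta<1$ we define the shrunken embedding $\tilde Y=\sqrt{Z/(Z+\delta)}\,Y$. Its kernel is
$$\tilde K=(Z+\delta)\frac q{1+\delta q}.\tag{2.5}$$

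## 3. Nearly equidistant points

**Lemma 3.1.** *For any finitely supported distribution on $\mathbb R^s$, the function $\varphi^{-1/s}$ is concave on $[0,\infty)$.*

*Proof.* For centered $y$ with covariance $\Sigma$, we have $\mathbb E\langle y,y'\rangle^2=\operatorname{tr}\Sigma^2\ge(\operatorname{tr}\Sigma)^2/s$. So (2.4) gives $\mathbb E\Delta^2\ge(1+1/s)(\mathbb E\Delta)^2$ for every distribution.

Let $m(u)=\mathbb Eh_u(y)$. Under $\mathbb E_u$, let $y,y'$ be independent with law reweighted by $h_u/m(u)$. By (2.3),
$$\mathbb E[\Delta^ke^{-t\Delta}]=\int m(u)^2\,\mathbb E_u\Delta^k\,du.$$
Apply the preceding inequality under each $\mathbb E_u$, and then Cauchy–Schwarz in $u$. This gives $\varphi\varphi''\ge(1+1/s)(\varphi')^2$, which is the claimed concavity. ∎

*Proof of Proposition 1.2.* Assume $z<1$. Let $\xi$ be a Gamma variable with shape $s$ and mean $1$, and choose $\alpha>0$ with $\mathbb E(1+\alpha\xi)^{-1}=z$. The Laplace transform of $\alpha\xi$ is $\varphi_\alpha(t)=(1+\alpha t/s)^{-s}$.

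By Lemma 3.1, $\varphi^{-1/s}-\varphi_\alpha^{-1/s}$ is concave, and it vanishes at $0$. Also $\int e^{-t}(\varphi-\varphi_\alpha)dt=0$. Hence there is $t_0>0$ with $(t-t_0)(\varphi-\varphi_\alpha)\ge0$ for all $t$. Integrate this against $e^{-t}$ and against $e^{-t}/t$. By (2.2), replacing $\Delta$ with $\alpha\xi$ increases neither $\mathbb EK^2$ nor $\mathbb EW$. It therefore suffices to treat $K=(1+\alpha\xi)^{-1}$.

Write $\beta=1-z$ and $V=\operatorname{Var}K/z^2$, so that $\mathbb E[K(1-K)]=z(\beta-zV)$. Integration by parts gives $\mathbb E[K(1-K)]=-s\operatorname{Cov}(\xi,K)$. This is at most $z\sqrt{sV}$, because $\operatorname{Var}\xi=1/s$. Thus $\beta\le\sqrt{sV}+V$. Since $\sqrt{s/(s+2)}+1/(s+2)\le1$, this forces $V\ge\beta^2/(s+2)$.

Now regard $F=\mathbb EW+\log z$ and $\beta$ as functions of $\alpha$. Differentiation gives $\alpha F'=zV$ and $\alpha\beta'=\mathbb E[K(1-K)]\le z\beta$. So $F'\ge\beta\beta'/(s+2)$, and integrating from $\alpha=0$ finishes the proof. ∎

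*Proof of Proposition 1.1.* Let $\alpha=\tanh(3/4\sigma^2)$. As computed in [9], $\binom{2n}2P_{ij}$ tends to $1+\alpha$ for two short vectors, to $1-\alpha$ for two long vectors, and to $1$ for a mixed pair.

Suppose that $D(P\Vert Q)\to0$ along a subsequence, and fix $k>\alpha^{-2}$. By Pinsker's inequality and random selection, there are sets $A$ of $k$ short vectors and $B$ of $k$ long vectors on which every $q_{ij}$ tends to the corresponding limit. Expanding $\|\sum_Ay_i-\sum_By_i\|^2\ge0$ gives
$$\sum_{i\ne j\in A}\Delta_{ij}+\sum_{i\ne j\in B}\Delta_{ij}\le2\sum_{i\in A,\,j\in B}\Delta_{ij}.$$
Since $2k(k-1)\le2k^2$, the same inequality holds for $1/q=Z(1+\Delta)$. In the limit it reads $2k(k-1)/(1-\alpha^2)\le2k^2$. This says $k\alpha^2\le1$, a contradiction. ∎

## 4. Affinities of points on a sphere

Let $\bar x$ be the sample mean. Put $g_i=\sqrt d\,(x_i-\bar x)$ and $\eta=2/\sqrt d$.

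**Lemma 4.1.** *Under (B) or (P), there is a deterministic $\lambda=(1+o(1))/s_*$ such that the following hold with high probability.*

1. *For every unit vector $\theta$, the variable $\langle g_I,\theta\rangle$ has fourth moment at most $4$, and it can be coupled with a standard normal within $L^2$ distance $\eta$.*
2. *The matrix $R_{ij}=a_{ij}-\lambda\langle g_i,g_j\rangle$ has operator norm at most $2\lambda^2n$, and its row averages are at most $\lambda^2$ in absolute value.*
3. *The quantity $A=1+(\mathbb E'a^4)^{1/4}$ satisfies $\log A=O(\lambda^2d+\log\log d)$.*

In both settings we have $\lambda=\Omega(1/d)$, $\lambda^3d\to0$ and $\lambda^2d=o(\log n)$.

*Proof.* Write $\mathbf E$ for expectation over the data. Let $T$ be the inner product of two independent uniform points, $T_{ij}=\langle x_i,x_j\rangle$, and $\mathcal M(u)=\mathbf Ee^{uT}\ge1$. A second moment bound gives $\|\bar x\|\le n^{-1/3}$ with high probability.

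*The population kernel.* By the Funk–Hecke formula [2], the kernel $e^{uT}/\mathcal M(u)$ acts on spherical harmonics of degree $\ell$ by
$$\mu_\ell=I_{d/2-1+\ell}(u)/I_{d/2-1}(u)>0,$$
where $I_\nu$ is the modified Bessel function. The Bessel recurrence reads $\mu_{\ell-1}-\mu_{\ell+1}=(d+2\ell-2)\mu_\ell/u$. Hence
$$\mu_\ell\le(u/d)^\ell,\qquad \mathcal M'/\mathcal M=\mu_1=(u/d)(1-\mu_2).\tag{4.1}$$
In particular $\mathcal M(u)\le e^{u^2/2d}$. Also, $\mathcal H(u)=u\mathcal M'/\mathcal M-\log\mathcal M$ equals $(1+o(1))u^2/2d$ for $u=o(d)$.

Under (B), let $\kappa=\sigma^{-2}$. Under (P), define $\kappa$ by $\mathcal H(\kappa)=\log((n-1)/p)$. Put $\lambda=\kappa/d=(1+o(1))/s_*$ and $k(T)=e^{\kappa T}/\mathcal M(\kappa)$.

*The bandwidths.* Suppose $\mathbf E\psi(T)^4\le n^{o(1)}$. Conditioning on $x_i$, a fourth moment bound and a union bound give, with high probability,
$$\max_i\Big|\frac1{n-1}\sum_{j\ne i}\psi(T_{ij})-\mathbf E\psi(T)\Big|\le n^{-1/5}.\tag{4.2}$$

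Under (P), $1/\sigma_i^2$ solves $\mathcal H_i(u)=\mathcal H(\kappa)$, where the increasing function $\mathcal H_i$ is defined like $\mathcal H$ from the empirical law of $(T_{ij})_{j\ne i}$. At $u=\kappa\pm n^{-1/10}$, (4.2) gives $|\mathcal H_i-\mathcal H|\le n^{-1/5+o(1)}$. Between these two points, with $T'$ an independent copy of $T$,
$$\mathcal H'(u)=\frac{u}{2\mathcal M^2}\mathbf E[(T-T')^2\cosh(u(T+T'))]\ge\frac u{d\mathcal M^2}\ge n^{-o(1)}.$$
So $|\sigma_i^{-2}-\kappa|\le n^{-1/10}$ for all $i$.

In both settings it follows from (4.2) that, uniformly for $i\ne j$,
$$1+a_{ij}=k(T_{ij})\big(1+O(n^{-1/10})\big).\tag{4.3}$$
Since $\mathbf Ek^4\le e^{8\lambda^2d}$, Markov's inequality proves part 3.

*The remainder.* Let $\rho(T)=k(T)-1-\kappa T$. The kernel $dT$ is the projection onto harmonics of degree one. So by (4.1), the integral operator $\mathcal T$ with kernel $\rho$ has norm at most $\lambda^2$.

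Let $R_0$ have entries $\rho(T_{ij})$ off the diagonal and $0$ on it. By (4.3) and (4.2), the symmetric matrix $R-R_0$ has absolute row sums $O(n^{9/10})$. As $\lambda=n^{-o(1)}$, this difference is negligible. The bound on row averages follows from (4.2) applied to $\rho$.

For the operator norm, let $R_1$ be the Gram matrix of the functions $\rho_i=\rho(\langle x_i,\cdot\rangle)\in L^2(\mathbb S^{d-1})$. Given $x_i$ and $x_j$ with $i\ne j$, the entry $(R_0^2)_{ij}$ is a sum of $n-2$ independent terms with mean $(R_1)_{ij}$. Since $\mathbf E\rho^4\le n^{o(1)}$, computing variances gives
$$\mathbf E\Big\|\frac{R_0^2}{n^2}-\frac{R_1}n\Big\|_F^2\le n^{-1+o(1)},\qquad \mathbf E\Big\|\frac1n\sum_i\rho_i\otimes\rho_i-\mathcal T^2\Big\|_{HS}^2\le n^{-1+o(1)}.$$
The operators $R_1/n$ and $\frac1n\sum\rho_i\otimes\rho_i$ have the same norm. Thus $\|R_0/n\|^2\le\lambda^4+n^{-1/3}$ with high probability, which proves part 2.

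*The marginals.* Half-spaces have VC dimension $d+1=n^{o(1)}$. By the Vapnik–Chervonenkis inequality [16], with high probability the empirical and true measures of every half-space differ by at most $n^{-1/3}$. The empirical and true laws of $\sqrt d\langle x,\theta\rangle$ are supported in $[-\sqrt d,\sqrt d]$. Their quadratic Wasserstein distance and the difference of their fourth moments are therefore $n^{-\Omega(1)}$, uniformly in $\theta$.

The true fourth moment is at most $3$. Writing $x=\xi/\|\xi\|$ with $\xi$ standard Gaussian, we have
$$\mathbf E\langle\sqrt d\,x-\xi,\theta\rangle^2=\mathbf E(\sqrt d-\|\xi\|)^2/d\le2/d.$$
Centering moves each marginal by at most $\sqrt d\,n^{-1/3}$. This proves part 1. ∎

From now on we fix a sequence of datasets satisfying Lemma 4.1 and $\|\bar x\|\le n^{-1/3}$. Our arguments apply to arbitrary sequences of embeddings, so their conclusions are uniform and we may pass to subsequences.

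Part 1 gives $\mathbb Egg^\top\preceq(1+\eta)^2I$. Hence for any Hilbert-valued $\Phi$ on $[n]$,
$$\|\mathbb E[g\otimes\Phi]\|^2\le(1+\eta)^2\,\mathbb E\|\Phi\|^2.\tag{4.4}$$
Let $N_{ij}=\|\Phi_i-\Phi_j\|^2$ be of negative type, with $\Phi$ centered, and define $\Gamma(N)=-\mathbb E[\langle g,g'\rangle N]$. Expanding the square, and using $\mathbb Eg=0$ and part 2, we obtain
$$\Gamma(N)=2\|\mathbb E[g\otimes\Phi]\|^2\le(1+\eta)^2\mathbb EN,\qquad |\mathbb E[aN]+\lambda\Gamma(N)|\le3\lambda^2\mathbb EN.\tag{4.5}$$

The first bound is sharp for small embeddings. At larger scales we need a better estimate, which we state for
$$G(t)=\Gamma(1-e^{-t\Delta})=\mathbb E[\langle g,g'\rangle e^{-t\Delta}]\ge0.$$

**Lemma 4.2.** *Suppose $\Delta\to1$ in probability. There are a set $S\subset[n]$ with $|S|/n\to1$ and a translation of $Y$ with the following properties. On $S\times S$ we have $\Delta\le8$. The vectors $v_i=\mathbf 1_S(i)y_i$ satisfy $\mathbb Ev=0$ and $\|v\|\le3$, and in probability $\|v\|^2\to1/2$ and $\langle v,v'\rangle\to0$.*

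*Proof.* By averaging, some ball of radius $\sqrt2$ contains a $1-o(1)$ fraction of the points. Let $S$ index these points, and move their mean to the origin. Conditionally on $S\times S$, the variable $\Delta$ is bounded, so it tends to $1$ in $L^2$. Now apply (2.4). ∎

**Lemma 4.3.** *For embeddings in any dimension:*

1. *$G(t)\le(1+\eta)^2(1-\varphi(t))$ and $G(t)\le6\varphi(t)^{3/4}+2\eta^2$.*
2. *If $t=t(n)$ and $t\Delta\to\tau\in(0,\infty)$ in probability, then $\limsup G(t)\le\tau e^{-\tau}$.*

*Proof.* The first inequality is (4.5). For $h\ge0$, write $\operatorname{Ent}h=\mathbb E[h\log h]-\mathbb Eh\log\mathbb Eh$. Apply the entropy inequality $\mathbb E[hX]\le\operatorname{Ent}h+\mathbb Eh\log\mathbb Ee^X$ to multiples of the normal variable from Lemma 4.1, and optimize the multiple. This gives
$$\|\mathbb E[gh]\|\le\sqrt{2\,\mathbb Eh\operatorname{Ent}h}+\eta\sqrt{\mathbb Eh^2}.$$

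Given $S\subset[n]$, take $h(i)=\mathbf 1_S(i)h_u(y_i)$ and $m(u)=\mathbb Eh$. By (2.3), $G(t)=\int\|\mathbb E[g\,h_u(y)]\|^2du$. Using the triangle inequality in $L^2(du)$, with (4.4) for the indices outside $S$, we get
$$\sqrt{G(t)}\le\sqrt{\mathcal J}+\eta+(1+\eta)\sqrt{1-|S|/n},\qquad \mathcal J=\int2m\operatorname{Ent}h\,du.\tag{4.6}$$

First take $S=[n]$. Then $\int m^2du=\varphi$ and $\int\mathbb Eh^2du=1$. Two applications of Jensen's inequality give
$$\mathcal J\le2\int m^2\log\frac{\mathbb Eh^2}{m^2}du\le2\varphi\log\frac1\varphi\le3\varphi^{3/4}.$$
This proves part 1.

For part 2, rescale so that $t=\tau$ and $\Delta\to1$, and take $S$ from Lemma 4.2. Let $\varphi_S=\int m^2du$, which tends to $e^{-\tau}$. We have
$$2m\operatorname{Ent}h=\mathbb E[hh'\log(hh')]-m^2\log m^2,$$
and Gibbs' inequality gives $\int m^2\log m^2\ge\int m^2\log(\varphi_S\gamma)$. Therefore, by (2.3),
$$\begin{aligned}\mathcal J&\le\mathbb E\int hh'\log\frac{hh'}{\varphi_S\gamma}\,du\\&=\mathbb E\Big[\mathbf 1_{S\times S}\,e^{-\tau\Delta}\big(\tau\|y+y'\|^2-\tau\Delta-\log\varphi_S\big)\Big]\\&=\varphi_S\log\frac1{\varphi_S}+4\tau\,\mathbb E[e^{-\tau\Delta}\langle v,v'\rangle].\end{aligned}$$
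The last line tends to $\tau e^{-\tau}$, and (4.6) finishes the proof. ∎

## 5. Global minimizer for points on a sphere

Replacing $s_*$ with $1/\lambda$ does not affect Theorem 1.4, so we take $b=\min\{1,s\lambda\}$. The theorem reduces to minimizing
$$\psi(x)=\frac{x^2}{2s}-\lambda x$$
over $[0,1]$. Checking the cases $s\lambda\le1$ and $s\lambda>1$ separately gives
$$\psi(x)-\psi(b)\ge\frac\lambda{2b}(x-b)^2,\qquad \frac{\lambda b}2\le-\psi(b)\le\lambda b.\tag{5.1}$$
Note also that $b^2/s\le\lambda b$, and that $\lambda=o(b)$ because $s\to\infty$.

**Lemma 5.1.** *With high probability, $L_*\le\psi(b)+o(\lambda b)$.*

*Proof.* Let $\pi$ be the projection onto the first $s$ coordinates. Put $u_i=\pi x_i/\|\pi x_i\|$ and $T_{ij}=\langle u_i,u_j\rangle$. The $u_i$ are uniform on $\mathbb S^{s-1}$, and $d\|\pi x_i\|^2/s$ has mean $1$ and variance at most $2/s$. By Chebyshev's inequality, with high probability,
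$$\mathbb E'T^2=\frac{1+o(1)}s,\qquad\mathbb E'|T|^3=O(s^{-3/2}),\qquad\mathbb E\langle u,\pi g\rangle=(1+o(1))\sqrt s.$$

Fix $\varepsilon\in(0,1)$ and let $c=(1-\varepsilon)b$. Take $y_i=\sqrt{c/(2(1-c))}\,u_i$, so that $1+\Delta=(1-cT)/(1-c)$. By (2.1) and $\log x\le x-1$,
$$L\le\mathbb E'\Big[\log(1-cT)+\frac1{1-cT}-1\Big]+\mathbb E'[aW]=(1+o(1))\frac{c^2}{2s}+\mathbb E'[aW].$$
Every term of $\Gamma(W)=\sum_{k\ge1}\frac{c^k}k\mathbb E[\langle g,g'\rangle T^k]$ is nonnegative. Keeping only the first,
$$\Gamma(W)\ge c\|\mathbb E[ug^\top]\|_F^2\ge\frac cs\big(\mathbb E\langle u,\pi g\rangle\big)^2=(1+o(1))c.$$
Since $W=O_\varepsilon(c)$, (4.5) gives $L\le\psi(c)+o(\lambda b)\le\psi(b)+\varepsilon\lambda b+o(\lambda b)$. Finally let $\varepsilon\to0$. ∎

For the lower bound, take $\delta=\lambda^6/A^2$ in (2.5). By Lemma 4.1, $\delta=n^{-o(1)}$ and $(\lambda+\eta^2)\log(1/\delta)\to0$. For the shrunken embedding, write
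$$z=\mathbb E\tilde K,\quad\tilde\beta=1-z,\quad w=\mathbb E\tilde W,\quad r=\tilde K/z,\quad F=w+\log z=\mathbb Ef(r),\quad\Gamma=\Gamma(\tilde W).$$
In the rest of this section, $\varphi$ and $G$ refer to $\tilde Y$.

By (2.5), $\tilde W=-\log q+\log(1+\delta q)-\log(Z+\delta)$. Hence $w\le H+\delta-\log(Z+\delta)$, while $e^{-w}\le z\le Z+\delta+1/n$. It follows that, for large $n$,
$$F\le H+\lambda^3,\qquad|\tilde\beta-\beta|\le H+\lambda^3,\qquad w\le H+1+\log(1/\delta).\tag{5.2}$$
Since $\log(1+x)\le\sqrt x$, we also have $|\mathbb E'[a\log(1+\delta q)]|\le A\sqrt\delta=\lambda^3$. So (2.1) and (4.5) give
$$L=H-\lambda\Gamma+O(\lambda^2w+\lambda^3).\tag{5.3}$$

**Lemma 5.2.** *If $L(Y)\le0$, then $H=O(\lambda)$ and $\Gamma+\lambda w\le(1+o(1))(\tilde\beta+F)$. Moreover $\lambda w=o(\tilde\beta+F)$.*

*Proof.* By (2.2),
$$\Gamma=\int_0^\infty e^{-z\tau}G(z\tau)\frac{d\tau}\tau.\tag{5.4}$$
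Let $0<\tau_0\le1\le\tau_1$. We have $1-e^{-x}\le2x/(1+x)$ and $z\tilde\Delta\le1/r$. By Lemma 4.3(1), the part of (5.4) below $\tau_0$ is therefore at most
$$C\,\mathbb E\log(1+\tau_0/r)\le C(\tau_0+F).$$
For the last step, treat $r\ge1/2$ and $r<1/2$ separately.

The function $e^{-t}\varphi(t)$ is decreasing with integral $z$, so $e^{-z\tau}\varphi(z\tau)\le1/\tau$. By Lemma 4.3(1) and $\log(1/z)\le w$, the part of (5.4) above $\tau_1$ is at most
$$8\tau_1^{-3/4}+2\eta^2(1+w).$$

Taking $\tau_0=\tau_1=1$ and using (5.2), we obtain $\Gamma\le C(1+H)$. Then $L\le0$ and (5.3) give $H=O(\lambda)$. Consequently $F$, $\lambda w$ and $\eta^2w$ all tend to $0$.

Pass to a subsequence on which $\tilde\beta\to\beta_0$. If $\beta_0=0$, then $w=F+(1+o(1))\tilde\beta$, and the claims follow from $\Gamma\le(1+\eta)^2w$.

Suppose $\beta_0>0$. As $F\to0$, we have $r\to1$ and $z\tilde\Delta=1/r-z\to\beta_0$ in probability. By Lemma 4.3(2), the upper limit of the integrand in (5.4) is at most
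$$e^{-(1-\beta_0)\tau}\beta_0e^{-\beta_0\tau}=\beta_0e^{-\tau}.$$
Apply the reverse Fatou lemma on $[\tau_0,\tau_1]$, where the integrand is bounded, and then let $\tau_0\to0$ and $\tau_1\to\infty$. This gives $\limsup\Gamma\le\beta_0$, as required. ∎

*Proof of Theorem 1.4, parts 1 and 2.* Let $L(Y)\le0$. Lemma 5.2, (5.2), (5.3) and Proposition 1.2 yield
$$L\ge(1-o(1))H-(1+o(1))\lambda\tilde\beta-O(\lambda^3),\qquad H\ge\frac{\tilde\beta^2}{2(s+2)}-\lambda^3.$$
These first give $\tilde\beta=O(b)$ and $H=O(\lambda b)$, and then
$$L\ge H-\lambda\tilde\beta-o(\lambda b)\ge\psi(\tilde\beta)-o(\lambda b).\tag{5.5}$$
Together with Lemma 5.1 and (5.1), this proves part 1. It also shows that every near-minimizer has $\tilde\beta=(1+o(1))b$, and (5.2) gives the same for $\beta$.

Since $\mathbb E'f(q)=H=o(b^2)$, all but an $o(1)$ fraction of the pairs have $q=1+o(b)$. For these pairs $Z\Delta=1/q-Z=\beta+o(b)$, which proves part 2. ∎

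Comparing (5.3) and (5.5) with the value of $L_*$ shows that near-minimizers also satisfy
$$\Gamma=(1+o(1))\tilde\beta,\qquad F\le\frac{b^2}{2s}+o(\lambda b).\tag{5.6}$$
We will see that the first relation forces the embedding to be linear, and that the second forces the linear map to be a multiple of a projection.

*Proof of Theorem 1.4, part 3.* Pass to a subsequence with $\tilde\beta\to\beta_0$. Let $Y^\circ$ be the dilate of $Y$ with
$$\Delta^\circ=z\tilde\Delta/\tilde\beta=1+(1/r-1)/\tilde\beta.$$
Since $F=o(\tilde\beta^2)$, we have $\Delta^\circ\to1$ in probability. Take $S$ and $v$ from Lemma 4.2 applied to $Y^\circ$.

Let $\bar g_S$ be the mean of $g$ over $S$. By (4.4) and $\mathbb Eg=0$, it tends to $0$. Put $\hat g=\mathbf 1_S(g-\bar g_S)$. This vector is centered, satisfies (4.4), and has uniformly bounded fourth moments in all directions. Let $M=\mathbb E[vg^\top]=\mathbb E[v\hat g^\top]$. For $B\succeq0$, expanding $e^{2t\langle v,v'\rangle}$ gives
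$$\hat G_B(t):=\mathbb E[\langle\hat g,B\hat g'\rangle e^{-t\Delta^\circ}]=\sum_{k\ge0}\frac{(2t)^k}{k!}\Big\|\mathbb E\big[e^{-t\|v\|^2}B^{1/2}\hat g\otimes v^{\otimes k}\big]\Big\|^2.\tag{5.7}$$
By (2.2),
$$-\mathbb E[\langle\hat g,B\hat g'\rangle\tilde W]=\int_0^\infty e^{-z\tau}\hat G_B(\tilde\beta\tau)\frac{d\tau}\tau.\tag{5.8}$$
We also have
$$\hat G_I(t)\le2t\|M\|_F^2+Ct^2\qquad(t>0).\tag{5.9}$$
For $t\le1$ this follows from (5.7), (4.4), $\mathbb E\hat g=0$ and $\|v\|\le3$. For $t>1$ it follows from $\hat G_I\le(1+\eta)^2$.

*Step 1: the embedding is linear.* We claim that $\liminf2\|M\|_F^2\ge1$.

Suppose first that $\beta_0>0$. Since $g-\hat g=\mathbf 1_{S^c}g+\mathbf 1_S\bar g_S$, (4.4) gives $G(z\tau)=\hat G_I(\tilde\beta\tau)+o(1)$. If $2\|M\|_F^2\le1-c$ along a subsequence, then (5.9) puts the upper limit of the integrand in (5.4) strictly below $\beta_0e^{-\tau}$ for small $\tau$. The proof of Lemma 5.2 then gives $\limsup\Gamma<\beta_0$, contradicting (5.6).

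Suppose next that $\beta_0=0$. The variable $\tilde W/\tilde\beta$ tends to $1$ in probability, and so does its mean. Hence $\mathbb E[\mathbf 1_{I\notin S}\tilde W]=o(\tilde\beta)$. Write $\tilde W=\|\Phi-\Phi'\|^2$, and let $\bar\Phi_S$ be the mean of $\Phi$ over $S$. By (4.4),
$$\|\mathbb E[(g-\hat g)\otimes\Phi]\|^2=\|\mathbb E[\mathbf 1_{S^c}\,g\otimes(\Phi-\bar\Phi_S)]\|^2\le C\,\mathbb E[\mathbf 1_{I\notin S}\tilde W]=o(\tilde\beta).$$
So replacing $g$ with $\hat g$ changes $\Gamma$ by $o(\tilde\beta)$. Now (5.8) and (5.9) give $\Gamma\le(2\|M\|_F^2+o(1))\tilde\beta$, and (5.6) proves the claim.

Finally,
$$0\le\mathbb E\|v-Mg\|^2\le\mathbb E\|v\|^2-(2-(1+\eta)^2)\|M\|_F^2.$$
Since $\mathbb E\|v\|^2\to1/2$, we conclude that $2\|M\|_F^2\to1$ and $\mathbb E\|v-Mg\|^2\to0$.

*Step 2: the linear map is a projection.* Put $\Sigma=2M^\top M$, so that $\operatorname{tr}\Sigma\to1$. By the singular value decomposition, $M=\Theta\Sigma^{1/2}/\sqrt2$, where $\Theta$ has orthonormal rows and the rank-$s$ projection $\Pi=\Theta^\top\Theta$ fixes the range of $\Sigma$. Let $\Pi_+$ project onto the eigenvectors of $\Sigma$ with eigenvalue above $1/s$. For fixed $\varepsilon\in(0,1)$, put
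$$B=\frac{\tilde\beta}s(\Pi+\varepsilon\Pi_+),\qquad\chi=\langle\hat g,B\hat g'\rangle.$$

Since $\mathbb E\chi=0$, the quantity in (5.8) equals $\mathbb E[\chi\log r]$. Keep only the term $k=1$ in (5.7). For each fixed $\tau$ we have $e^{-\tilde\beta\tau\|v\|^2}\to e^{-\beta_0\tau/2}$ in $L^2$. So (4.4) and Fatou's lemma give
$$\mathbb E[\chi\log r]\ge\tilde\beta\operatorname{tr}(B\Sigma)-o(\tilde\beta^2/s).$$

The variable $\chi$ vanishes off $S\times S$, and on $S\times S$ we have $r=(z+\tilde\beta\Delta^\circ)^{-1}\ge1/8$. For $r\ge1/8$ and all real $\chi$,
$$\chi\log r-f(r)\le\chi^2/2+C|\chi|^3.$$
Indeed, for $\chi\ge-1/2$ the maximum of the left side over $r>0$ is $(1+\chi)\log(1+\chi)-\chi$. For $\chi<-1/2$ the left side is at most $|\chi|\log8$.

Next, $\mathbb E\chi^2\le(1+\eta)^4\|B\|_F^2$. The fourth moment bound for $\hat g$ and Minkowski's inequality give $\mathbb E\chi^4\le C\,\mathbb E\|B\hat g\|^4\le C\|B\|_F^4$. As $\|B\|_F^2=O(\tilde\beta^2/s)$, we obtain
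$$\begin{aligned}F&\ge\tilde\beta\operatorname{tr}(B\Sigma)-\tfrac12\|B\|_F^2-o(\tilde\beta^2/s)\\&\ge\frac{\tilde\beta^2}s\Big(\frac12+\varepsilon\operatorname{tr}(\Sigma-\Pi/s)_+-\frac{\varepsilon^2}2-o(1)\Big).\end{aligned}$$

When $s=O(s_*)$, (5.6) says that $F\le(1+o(1))\tilde\beta^2/2s$. Since $\varepsilon$ is arbitrary, $\operatorname{tr}(\Sigma-\Pi/s)_+\to0$. The trace of $\Sigma-\Pi/s$ also tends to $0$, so its trace norm does too. The two matrices commute, and hence $\|\Sigma^{1/2}-\Pi/\sqrt s\|_F\to0$.

Combining the two steps, $v-\sqrt{d/2s}\,\Theta x\to0$ in $L^2$. By part 2, $Y$ is a translate of $(1+o(1))\sqrt{\beta/(1-\beta)}\,Y^\circ$. This proves part 3. ∎

**Remark 5.3.** If $s\to\infty$ and $s\le(1-\varepsilon)s_*$, a global minimizer exists with high probability. Part 2 keeps $Z$ bounded below along a minimizing sequence. Since $1+a>0$, (2.1) then bounds all distances. We make no claim about existence above the threshold.

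## 6. Stationary points

*Proof of Theorem 1.3.* Under the hypotheses, Lemma 4.1 gives $A=\lambda^{-o(1)}$. At a stationary point, the derivative of $L$ under dilation vanishes. By (2.1) this says $\mathbb E'[(1+a-q)(1-K)]=0$, which rearranges to
$$V:=\mathbb E'(q-1)^2=\mathbb E'[aq].\tag{6.1}$$
Pass to a subsequence on which $\beta\to\beta_0$.

Suppose first that $\beta_0=0$. Applying (4.5) to $1-K$ gives $V\le(1+o(1))\lambda\beta$. Including the diagonal pairs, $1-\mathbb EK=(1-1/n)\beta$ and $\operatorname{Var}K\le V+\beta^2/n$. Proposition 1.2 therefore gives
$$(1-o(1))\frac{\beta^2}{s+2}\le(1+o(1))\lambda\beta+\frac{\beta^2}n.$$
This proves the theorem in this case, because $s=o(n)$.

Now suppose that $\beta_0>0$. Use (2.5) with $\delta=\lambda^{3/4}$, and let $\varphi$ and $G$ refer to $\tilde Y$. Put
$$\zeta=\frac{Z+\delta}{1+\delta}\ge\frac\delta2,\qquad\tilde q=\frac{\tilde K}\zeta=\frac{(1+\delta)q}{1+\delta q}.$$
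Since $|\tilde q-1|\le|q-1|$ and the diagonal entries of $\tilde q$ equal $1/\zeta$,
$$\mathbb E(\tilde q-1)^2\le V+o(\lambda).\tag{6.2}$$
Also $|q-\tilde q|\le|q-1|\,(\delta+\min\{1,\delta|q-1|\})$. By Hölder's and Young's inequalities,
$$|\mathbb E'[a(q-\tilde q)]|\le A\sqrt V(\delta+\delta^{1/2}V^{1/4})=o(V)+o(\lambda),$$
where we used $A^4\delta^2=\lambda^{3/2-o(1)}$.

Apply (4.5) to $1-\tilde K$, and note that $\lambda^2/\zeta=o(\lambda)$. Then (6.1) and (2.2) give
$$(1-o(1))V\le\lambda\int_0^\infty e^{-\zeta\tau}G(\zeta\tau)\,d\tau+o(\lambda).\tag{6.3}$$

Let $\nu=\mathbb E\tilde q^2\le C(1+V)$. The function $e^{-t}\varphi(t)$ is decreasing, and $\int te^{-t}\varphi\,dt=\zeta^2\nu$. Hence $e^{-\zeta\tau}\varphi(\zeta\tau)\le2\nu/\tau^2$. By Lemma 4.3(1), the integrand in (6.3) is at most
$$C\min\{1,\nu^{3/4}\tau^{-3/2}\}+2\eta^2e^{-\zeta\tau}.\tag{6.4}$$
The second term has integral $2\eta^2/\zeta=o(1)$. Thus $V\le C\lambda\sqrt{1+V}$, and so $V=O(\lambda)$.

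By (6.2), $\tilde q\to1$ in $L^2$. Therefore $\mathbb E\tilde K\to1-\beta_0$, and $\zeta\tilde\Delta=1/\tilde q-\zeta\to\beta_0$ in probability. By Lemma 4.3(2) and the reverse Fatou lemma, justified by (6.4), the upper limit of the integral in (6.3) is at most
$$\int_0^\infty\beta_0\tau e^{-\tau}d\tau=\beta_0.$$
Finally, Proposition 1.2 applied to $\tilde Y$, together with (6.2), gives
$$(1-o(1))\frac{\beta_0^2}{s+2}\le V+o(\lambda)\le(\beta_0+o(1))\lambda.$$
Hence $\beta\le(1+o(1))(s+2)\lambda$. ∎

## References

[1] S. Arora, W. Hu, and P. K. Kothari, *An analysis of the t-SNE algorithm for data visualization*, COLT, 2018.

[2] K. Atkinson and W. Han, *Spherical Harmonics and Approximations on the Unit Sphere: An Introduction*, Springer, 2012.

[3] A. Auffinger and D. Fletcher, *Equilibrium distributions for t-distributed stochastic neighbour embedding*, arXiv:2304.03727.

[4] N. Bergam, S. Snoeck, and N. Verma, *t-SNE exaggerates clusters, provably*, arXiv:2510.07746.

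[5] J. Calder, Z. Huang, R. Murray, and A. Pickarski, *On the continuum limit of t-SNE for data visualization*, arXiv:2604.12041.

[6] M. H. M. Costa, *A new entropy power inequality*, IEEE Trans. Inform. Theory 31 (1985).

[7] N. Haridas and R. Murray, *On the abundance of critical points of the t-SNE energy*, arXiv:2609.04379.

[8] W. B. Johnson and J. Lindenstrauss, *Extensions of Lipschitz mappings into a Hilbert space*, Contemp. Math. 26 (1984).

[9] R. Li and E. Mossel, *Some theoretical limitations of t-SNE*, arXiv:2604.13295.

[10] G. C. Linderman and S. Steinerberger, *Clustering with t-SNE, provably*, SIAM J. Math. Data Sci. 1 (2019).

[11] L. van der Maaten and G. Hinton, *Visualizing data using t-SNE*, J. Mach. Learn. Res. 9 (2008).

[12] L. van der Maaten, *Learning a parametric embedding by preserving local structure*, AISTATS, 2009.

[13] R. Murray and A. Pickarski, *Large data limits and scaling laws for tSNE*, arXiv:2410.13063.

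[14] I. J. Schoenberg, *Metric spaces and positive definite functions*, Trans. Amer. Math. Soc. 44 (1938).

[15] M. Talagrand, *How much are increasing sets positively correlated?*, Combinatorica 16 (1996).

[16] V. N. Vapnik and A. Ya. Chervonenkis, *On the uniform convergence of relative frequencies of events to their probabilities*, Theory Probab. Appl. 16 (1971).

[17] B. Weinkove, *Stochastic neighborhood embedding and the gradient flow of relative entropy*, arXiv:2409.16963.

[18] L. R. Welch, *Lower bounds on the maximum cross correlation of signals*, IEEE Trans. Inform. Theory 20 (1974).

[19] Y. Zhang and S. Steinerberger, *t-SNE, forceful colorings and mean field limits*, arXiv:2102.13009.
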